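\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\alg}{\textsc{ReChain}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathcal L_{\mathrm{lip}}}
\newcommand{\Lup}{\mathcal L_{\mathrm{up}}}
\newcommand{\Ldn}{\mathcal L_{\mathrm{down}}}

\title{One-Sided Feedback over Multidimensional Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret, up to logarithmic factors, of online learning over $[0,1]^p$ when each action reveals the losses of all coordinatewise larger actions. Nonparametric results for this feedback model were previously limited to $p=1$. For $p\ge2$, standard methods give regret $\tilde O(T^{2/3})$. We show that for Lipschitz losses the optimal regret is $\tilde\Theta(\sqrt T)$ when $p\le3$ and $\tilde\Theta(T^{(2p-4)/(3p-5)})$ otherwise. For semi-Lipschitz losses the exponent is $(2p-3)/(3p-4)$ or $(2p-1)/(3p-1)$, depending on the direction in which the loss may jump. These lower bounds hold for i.i.d.\ losses. We also determine the regret against Lipschitz policies on $[0,1]^d$ under an adaptive adversary, for every $d$, every $p\ge2$, and all three loss classes. The upper bounds come from \alg, a chaining algorithm that estimates differences between nested anchor points and sometimes retreats to a coarser anchor. It runs in polynomial time for fixed $d$ and $p$.
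\end{abstract}

\section{Introduction}

A decision often reveals how other decisions would have fared, but only those on one side of it. A seller who sets a reserve price, and then sees the revenue and the highest bid, can compute the revenue of every higher reserve. A bidder in a first-price auction who sees the winning bid can compute the payoff of every higher bid. Many decisions of this kind have several coordinates. A screening rule with $p$ thresholds reveals the outcome of every stricter rule. An offer with $p$ terms may be answered with a description of the improvements that would make it acceptable.

We study this as online learning over $[0,1]^p$ with \emph{one-sided feedback}: playing $y$ reveals the loss of every $y'\ge y$. The learner may also see a context in $[0,1]^d$, and competes with all Lipschitz policies. This is the framework of \citet{cggg}. They analyze bandit feedback and full information in every action dimension, but one-sided feedback only for $p=1$, and they give no matching lower bound for it.

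The scalar arguments rely on any two actions being comparable. For $p\ge2$, a grid of mesh $\eps$ contains about $\eps^{-(p-1)}$ pairwise incomparable actions. Without contexts, feedback-graph algorithms on this grid give regret $\tilde O(T^{p/(p+1)})$. The learner can also \emph{probe}, that is, play the action $\zero$, which reveals everything at a cost of at most one. Learning from probes gives $\tilde O(T^{2/3})$, or $\tilde O(T^{(d+2)/(d+3)})$ after partitioning the contexts into cells. Neither method uses the fact that the difference between the losses of two nearby actions is easier to estimate than either loss.

\medskip\noindent
\emph{What is the minimax regret under one-sided feedback when actions are only partially ordered?}
\medskip

We answer this question for every $p\ge2$; Table~\ref{tab:rates} gives the exponents. Every entry improves polynomially on the bounds above. Without contexts, Lipschitz losses admit $\tilde O(\sqrt T)$ regret up to dimension three and no further. The two types of semi-Lipschitz losses, modeled on first-price bidding and on reserve pricing, have different rates. Already in the plane they give $T^{1/2}$ and $T^{3/5}$.

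\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
Losses & $d=0$ & $d=1$ & $d\ge2$\\
\midrule
Lipschitz & $\max\{\frac12,\frac{2p-4}{3p-5}\}$ & $\frac{2p-3}{3p-4}$ & $\frac d{d+1}$\\
Semi-Lipschitz, raising is safe & $\frac{2p-3}{3p-4}$ & $\frac23$ & $\frac{d+1}{d+2}$\\
Semi-Lipschitz, lowering is safe & $\frac{2p-1}{3p-1}$ & $\frac23$ & $\frac{d+1}{d+2}$\\
\bottomrule
\end{tabular}
\caption{The exponent of $T$ in the minimax regret for $p\ge2$. The lower bounds use i.i.d.\ losses for $d=0$ and an adaptive adversary for $d\ge1$.}
\label{tab:rates}
\end{table}

Our algorithm writes the loss of an action as a sum of increments along a sequence of increasingly accurate anchors. When the anchors lie above the action, playing it reveals all these increments. Coarse increments can then be learned from ordinary play. Fine increments are too numerous for this, but they are small enough to be learned from rare probes. For discontinuous losses, even a fine increment can be of constant size. We handle this by stopping early along the sequence, with a probability that grows as the next increment becomes harder to observe. The loss saved by stopping cancels the variance of the estimate.

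The lower bounds hide a slightly better action in a large antichain. The learner must either test its elements one at a time or pay to move below many of them. With contexts, a Lipschitz policy cannot move freely along the antichain. Our adversary therefore hides an advantage at many sites and withdraws each one as soon as the learner starts to detect it.

\section{Related Work}

\paragraph{One-Sided Feedback and Chaining.}
For scalar actions, $d\ge2$ and an oblivious adversary, \citet{cggg} obtain regret $\tilde O(T^{(d-1/3)/(d+2/3)})$ for Lipschitz losses and $\tilde O(T^{(d+1)/(d+2)})$ for reserve pricing. The use of one-sided observations to estimate local loss differences in a chaining tree is theirs. \citet{hanadv} chain semi-Lipschitz losses in first-price auctions under full information, using the fact that the highest bid in an interval is never much worse than the others. Our coarser anchors play the same role. \citet{hanstoch} treat winning-bid feedback with i.i.d.\ competing bids. For the different model of two-point feedback, \citet{eg} use a tree of policy classes to obtain regret $\tilde O(T^{1-1/(d+p)}\vee\sqrt T)$.

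\paragraph{Feedback Graphs and Structured Losses.}
Feedback graphs were introduced by \citet{ms} and developed by \citet{alon}. \citet{kc} characterize the tradeoff between playing good actions and playing informative ones for arbitrary bounded losses. Learning from probes is label-efficient prediction \citep{cls}. Our regularizer is the nested entropy of \citet{nested}, who also estimate increments along a tree. Reducing the probability of poorly observed actions is a known route to small-loss bounds \citep{lst,abl}, and our retreat rule is a multiscale version of that idea. Our i.i.d.\ lower bound follows the change-of-measure scheme of \citet{auer}. One construction masks small differences with shared noise, as in \citet{gl}.

To our knowledge, no earlier work gives tight rates for these loss classes under one-sided feedback with $p\ge2$.

\section{Problem Setup and Regret Definition}

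Fix integers $d\ge0$ and $p\ge2$. Contexts lie in $\mathcal X=[0,1]^d$, which is a single point when $d=0$. Actions lie in $\mathcal Y=[0,1]^p$. All norms are $\ell_\infty$ norms, and vectors are compared coordinatewise. Let $\mathcal F$ be the set of $1$-Lipschitz maps from $\mathcal X$ to $\mathcal Y$. Implicit constants depend only on $d$ and $p$, and the horizon $T$ is larger than such a constant.

In round $t$ the adversary chooses a context $x_t$ and a measurable loss $\ell_t:\mathcal Y\to[0,1]$. It may randomize and may use the learner's past actions. The learner sees $x_t$, plays $y_t$, incurs $\ell_t(y_t)$, and observes $\ell_t$ on $\{y:y\ge y_t\}$.

\begin{assumption}[Loss classes]
All losses belong to one of the following classes, which the learner knows:
\begin{align*}
\Lip&:\quad \ell(y')\le\ell(y)+\|y'-y\|\quad\text{for all }y,y',\\
\Lup&:\quad \ell(y')\le\ell(y)+\|y'-y\|\quad\text{whenever }y'\ge y,\\
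\Ldn&:\quad \ell(y')\le\ell(y)+\|y'-y\|\quad\text{whenever }y'\le y.
\end{align*}
\end{assumption}

Write $\bar y=\frac1p\sum_iy_i$. If an offer $y$ costs $\bar y$ and is accepted when it lies in an upward closed set $W$, the loss
\begin{equation}\label{eq:offer}
\ell(y)=1-(1-\bar y)\,\I\{y\in W\}
\end{equation}
belongs to $\Lup$. If a tariff $y$ earns $\bar y$ and is accepted when it lies in a downward closed set $W$, the loss
\begin{equation}\label{eq:tariff}
\ell(y)=1-\bar y\,\I\{y\in W\}
\end{equation}
belongs to $\Ldn$. Our semi-Lipschitz lower bounds use only losses of these forms.

\subsection{Regret and Effective Dimensions}

We use the standard pseudo-regret
\[
R_T=\sup_{f\in\mathcal F}\ \E\sum_{t=1}^T\bigl(\ell_t(y_t)-\ell_t(f(x_t))\bigr).
\]
The minimax regret $R_T^\star$ is its infimum over learners of the supremum over adversaries. Define the \emph{effective dimensions}
\[
(D,P)=(d,p)\ \text{for }\Lip,\qquad (d+1,p)\ \text{for }\Lup,\qquad (d+1,p+1)\ \text{for }\Ldn.
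\]
They determine an exponent $\beta$, a critical scale $h$, and a target per-round regret $\gamma=T^{\beta-1}$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{clccc}
\toprule
Regime & Condition & $\beta$ & $h$ & $\gamma$\\
\midrule
I & $D+P\le3$ & $\frac12$ & $1$ & $T^{-1/2}$\\
II & $D+P>3$ and $D\le1$ & $\frac{2P+D-4}{3P+D-5}$ & $T^{-1/(3P+D-5)}$ & $h^{P-1}$\\
III & $D\ge2$ & $\frac D{D+1}$ & $T^{-1/(D+1)}$ & $h$\\
\bottomrule
\end{tabular}
\end{center}
These values of $\beta$ are the entries of Table~\ref{tab:rates}. We may assume $\gamma\le1/2$. Substitution gives
\begin{equation}\label{eq:balance}
\gamma\le h,\qquad \gamma^2Th^{D+P-3}\le1,\qquad \gamma^3Th^{D-2}\le1.
\end{equation}
The second relation is an equality in Regimes I and II. The third is an equality in Regimes II and III.

\section{\alg: Chaining with Randomized Retreat}

The algorithm works on a finite rooted tree whose leaves all have depth $K$. Let $V_k$ be the set of nodes at depth $k$, and let $v^-$ be the parent of $v$. In round $t$ each node has an \emph{anchor} $z_t(v)\in\mathcal Y$, known to the learner before it acts. Typically a node is an approximation of a policy, and its anchor is the value of that approximation at $x_t$.

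Each depth $k\ge1$ has a slack $\delta_k>0$, a range $G_k>0$ and a learning rate $\eta_k>0$. Put $\theta_k=\eta_kG_k$. The \emph{increment} of $v\in V_k$ is
\[
g_t(v)=\ell_t(z_t(v))-\ell_t(z_t(v^-))+\delta_k.
\]
A cutoff $m\in\{0,\dots,K\}$ separates the depths learned from all rounds ($k\le m$) from those learned only from probes ($k>m$). A \emph{chain} is a totally ordered subset of $\mathcal Y$. We require the following in every round.
\begin{itemize}
\item[(C1)] $0\le g_t(v)\le G_k$ for $v\in V_k$, and $\delta_{k+1}\le\delta_k/2$ for $k<K$.
\item[(C2)] If $m\ge1$, then $z_t(v)\le z_t(v^-)$ for every non-root node, and for $1\le k\le m$ the anchors of $V_k$ are covered by $M_k$ chains.
\item[(C3)] $\sum_{k=1}^m\theta_k\le\gamma/2$.
\end{itemize}

For a distribution $\pi$ on leaves, let $\pi(v)$ be the mass of the leaves below $v$. Given estimates $\hat g_s$ of the increments, define
\[
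\Phi_t(\pi)=\sum_{k=1}^K\sum_{v\in V_k}\pi(v)\Bigl(\sum_{s\le t}\hat g_s(v)+\frac{\log\pi(v)}{\eta_k}\Bigr).
\]

\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\REQUIRE Tree, parameters $(\delta_k,G_k,\eta_k)_{k\le K}$, cutoff $m$, probe rate $\gamma$
\FOR{$t=1,\dots,T$}
\STATE Receive the anchors $z_t$, and let $\pi_t$ minimize $\Phi_{t-1}$.
\STATE For $v\in V_k$, let $F_t(v)=\sum_{u\in V_k:\,z_t(u)\le z_t(v)}\pi_t(u)$ if $k\le m$, and $F_t(v)=0$ otherwise.
\STATE For $v\in V_k$, let $b_t(v)=\theta_k/(\gamma+F_t(v)/4)$.
\STATE Draw a root-to-leaf path $(A_0,\dots,A_K)$ from $\pi_t$ and an independent $U\sim\mathrm{Unif}[0,1]$.
\STATE Let $J$ be the largest $k\in\{0,\dots,K\}$ with $\sum_{j=1}^kb_t(A_j)\le U$. Propose $\tilde y_t=z_t(A_J)$.
\STATE Independently with probability $\gamma$, probe by playing $y_t=\zero$. Otherwise play $y_t=\tilde y_t$.
\STATE For $v\in V_k$, let $I_t(v)=\I\{y_t\le z_t(v)\}$ if $k\le m$, and $I_t(v)=\I\{\text{probe}\}$ otherwise.
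\STATE Set $\hat g_t(v)=g_t(v)I_t(v)/O_t(v)$, where $O_t(v)$ is the probability of $I_t(v)=1$ over lines 5--7.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update uses only observed quantities. If $I_t(v)=1$, then both $z_t(v)$ and $z_t(v^-)$ lie above $y_t$, by (C2) or because $y_t=\zero$. When $m=0$, the algorithm learns only from probes, so its proposals need not be played. Many copies with $m=0$ can therefore share the same probes.

\section{Regret Analysis for \alg}

The first lemma lets each depth use its own learning rate. It is the usual analysis of a nested entropy regularizer. Full proofs for this section are in Appendix~\ref{app:upper}.

\begin{lemma}[Potential inequality]\label{lem:pot}
For any nonnegative estimates and any root-to-leaf path $(v_0,\dots,v_K)$,
\[
\sum_{t=1}^T\sum_{k=1}^K\sum_{v\in V_k}\pi_t(v)\frac{\hat g_t(v)}{1+\eta_k\hat g_t(v)}
\le\sum_{t=1}^T\sum_{k=1}^K\hat g_t(v_k)+\sum_{k=1}^K\frac{\log|V_k|}{\eta_k}.
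\]
\end{lemma}
\paragraph{Proof sketch.}
The Bregman divergence of the regularizer is a sum of relative entropies, one for each depth. Minimizing separately at each depth gives a lower bound on the growth of $\min\Phi_t$.

\medskip
The next lemma bounds how often the algorithm retreats.

\begin{lemma}[Observation and retreat]\label{lem:obs}
Under (C2) and (C3), every non-root node satisfies $O_t(v)\ge\gamma+F_t(v)/4$. Moreover, $\sum_{v\in V_k}\pi_t(v)b_t(v)$ is at most $4\theta_kM_k\log(1/\gamma)$ for $k\le m$, and equals $\theta_k/\gamma$ for $k>m$.
\end{lemma}
\paragraph{Proof sketch.}
Every path reaches depth $m$ with probability at least $1/2$, so retreating at most halves the chance of seeing a coarse anchor. Along a single chain, the sum is bounded by a logarithmic integral.

\medskip
Together these give a bound for any tree.

\begin{lemma}[Regret against a leaf]\label{lem:tree}
Under (C1)--(C3), every fixed leaf $v_K$ satisfies
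\begin{equation}\label{eq:tree}
\E\sum_{t=1}^T\bigl(\ell_t(\tilde y_t)-\ell_t(z_t(v_K))\bigr)
\le\sum_{k=1}^K\frac{\log|V_k|}{\eta_k}
+8T\log\frac1\gamma\sum_{k\le m}\delta_k\theta_kM_k
+\frac{2T}\gamma\sum_{k>m}\delta_k\theta_k.
\end{equation}
\end{lemma}
\paragraph{Proof sketch.}
In expectation, the left side of Lemma~\ref{lem:pot} accounts for at least a fraction $(1-b_t(v))_+$ of each increment. The retreat rule makes the learner incur at most that fraction. The only remaining cost is the slack $\delta_k$ at each skipped depth.

\medskip
We now choose the tree and state the main upper bound.

\begin{theorem}[Regret bound]\label{thm:upper}
For every $d\ge0$, $p\ge2$ and each of the three loss classes, there is a learner built from \alg\ with $R_T=O(T^\beta\log^3T)$ against every adaptive adversary.
\end{theorem}
\paragraph{Proof sketch.}
Round each policy in the safe direction at every dyadic scale $\eps$. For $\Lip$ and $\Lup$, a scale can be learned from ordinary play if $\eps^{-(D+P-3)}\lesssim\gamma^2T$. It can be learned from probes if $\eps^{-(D-2)}\lesssim\gamma^3T$. Our $\gamma$ makes one of these hold at every scale down to $\gamma$. For $\Ldn$, probes suffice when $d\ge1$. When $d=0$, we run a probe-only copy in each cube of side about $h$, and a further copy chooses among their proposals.

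\medskip
Although the trees can be exponentially large, they need not be stored.

\begin{lemma}[Running time]\label{lem:time}
The learners of Theorem~\ref{thm:upper} can be implemented with $T^{O(d+p)}$ real operations and evaluations of the observed losses.
\end{lemma}

\section{Lower Bound}

The exponent $\beta$ cannot be improved. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge0$, $p\ge2$, each of the three loss classes, and every learner, some adversary forces $R_T=\Omega(T^\beta)$. If $d=0$, its losses can be taken to be i.i.d.
\end{theorem}
\paragraph{Proof sketch.}
Place about $h^{-(p-1)}$ sites on the hyperplane $\bar y=1/2$. Each carries a random bit whose bias changes its mean loss by about $\gamma$. An action that sees a constant fraction of the sites has constant excess loss, and the tradeoff is no better for smaller fractions. By \eqref{eq:balance}, a learner with regret much smaller than $\gamma T$ learns little about a typical site. With contexts, the comparator chooses between two adjacent sites at each context, which keeps it Lipschitz. The adversary removes a bias once its sign becomes slightly predictable. Most biases survive, and the learner can exploit none of them by much.

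\begin{corollary}
For all $d\ge0$ and $p\ge2$, the minimax regret is $R_T^\star=\tilde\Theta(T^\beta)$.
\end{corollary}

For finite policy classes, the same arguments give a contextual rate that is tight for oblivious adversaries too.

\begin{corollary}[Finite policy classes]\label{cor:finite}
Consider $\Lip$ or $\Lup$, and let $\beta_0$ be its exponent for $d=0$. Let $T^p\le N\le e^T$. Against any class of at most $N$ policies on any context space, \alg\ has regret $O(T^{\beta_0}(\log N)^{1-\beta_0}\log^2T)$. For some such class, every learner has regret $\Omega(T^{\beta_0}(\log N/\log T)^{1-\beta_0})$ against an oblivious adversary.
\end{corollary}

\section{Discussion and Future Work}

With vector actions, the value of one-sided feedback depends on the number of incomparable actions at each scale and on the noise in their differences. For all three loss classes, this dependence is captured by one exponent $\beta$ evaluated at shifted dimensions.

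Several questions are not settled here. Our lower bound for Lipschitz policies with $d\ge1$ uses adaptivity, and the rate against an oblivious adversary may be smaller. We have not optimized the logarithmic factors, and our constants are exponential in $p$. Finally, our hard instances use general Lipschitz functions and general monotone acceptance sets. A particular auction format has more structure and may allow a faster rate.

\appendix

\section{Proofs for the Regret Upper Bound}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:pot}}

The function $\Phi_{t-1}$ is convex. Its depth-$K$ term is strictly convex and has slope $-\infty$ when moving from the boundary of the simplex toward its center. So $\pi_t$ is unique and has full support. First-order optimality gives, for every $\pi$,
\[
\Phi_{t-1}(\pi)=\Phi_{t-1}(\pi_t)+\sum_k\frac1{\eta_k}\sum_{v\in V_k}\pi(v)\log\frac{\pi(v)}{\pi_t(v)}.
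\]
Add $\sum_k\sum_{v\in V_k}\pi(v)\hat g_t(v)$ to both sides. Minimizing the term at each depth over all distributions on $V_k$, by the Gibbs variational formula, yields
\[
\min\Phi_t-\min\Phi_{t-1}
\ge-\sum_k\frac1{\eta_k}\log\sum_{v\in V_k}\pi_t(v)e^{-\eta_k\hat g_t(v)}
\ge\sum_k\sum_{v\in V_k}\pi_t(v)\frac{\hat g_t(v)}{1+\eta_k\hat g_t(v)}.
\]
The last step uses $-\log x\ge1-x$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Now sum over $t$. We have $\min\Phi_0\ge-\sum_k\log|V_k|/\eta_k$. Evaluating $\Phi_T$ at the point mass on $v_K$ gives $\min\Phi_T\le\sum_{t,k}\hat g_t(v_k)$. \qed

\subsection{Proof of Lemma \ref{lem:obs}}

For $k>m$ both claims follow from the definitions. Let $k\le m$ and $v\in V_k$. By (C3), every path has $\sum_{j\le m}b_t(A_j)\le\sum_{j\le m}\theta_j/\gamma\le1/2$. Hence $J\ge m$ with probability at least $1/2$ given the path. If $J\ge k$ and $z_t(A_k)\le z_t(v)$, then $\tilde y_t\le z_t(v)$ by (C2). Therefore
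\[
O_t(v)\ge\gamma+(1-\gamma)F_t(v)/2\ge\gamma+F_t(v)/4.
\]

Next, partition $V_k$ into at most $M_k$ groups whose anchors form chains. List one group as $u_1,u_2,\dots$ in nondecreasing order of anchors, and put $s_i=\sum_{l\le i}\pi_t(u_l)$. Then $F_t(u_i)\ge s_i$, so
\[
\sum_i\frac{\pi_t(u_i)}{\gamma+F_t(u_i)/4}
\le\sum_i\frac{s_i-s_{i-1}}{\gamma+s_i/4}
\le\int_0^1\frac{ds}{\gamma+s/4}
=4\log\Bigl(1+\frac1{4\gamma}\Bigr)\le4\log\frac1\gamma.
\]
Multiply by $\theta_k$ and sum over the groups. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

Let $\E_t$ condition on the past, on $\ell_t$ and on the anchors $z_t$. For $v\in V_k$ with path $(u_0,\dots,u_k=v)$, put
\[
r_t(v)=\Bigl(1-\sum_{j=1}^kb_t(u_j)\Bigr)_+.
\]
This is the probability that $J\ge k$ given $A_k=v$. By (C1) and Lemma~\ref{lem:obs}, $\eta_kg_t(v)/O_t(v)\le b_t(v)$. Thus
\[
\E_t\hat g_t(v)=g_t(v),\qquad
\E_t\frac{\hat g_t(v)}{1+\eta_k\hat g_t(v)}
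=\frac{g_t(v)}{1+\eta_kg_t(v)/O_t(v)}
\ge\frac{g_t(v)}{1+b_t(v)}\ge r_t(v)g_t(v).
\]
Let $(v_0,\dots,v_K)$ be the path to $v_K$. Taking expectations in Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:inc}
\E\sum_t\sum_k\Bigl(\sum_{v\in V_k}\pi_t(v)r_t(v)g_t(v)-g_t(v_k)\Bigr)\le\sum_k\frac{\log|V_k|}{\eta_k}.
\end{equation}

Telescoping both losses from the common root gives
\[
\ell_t(\tilde y_t)-\ell_t(z_t(v_K))
=\sum_{k\le J}g_t(A_k)-\sum_{k\le K}g_t(v_k)+\sum_{k>J}\delta_k.
\]
After taking expectations and summing over $t$, the first two terms on the right give the left side of \eqref{eq:inc}. For the last term, (C1) gives $\sum_{k\ge j}\delta_k\le2\delta_j$, so
\[
\E_t\sum_{k>J}\delta_k\le\sum_k\delta_k\sum_{j\le k}\E_tb_t(A_j)
\le2\sum_j\delta_j\sum_{v\in V_j}\pi_t(v)b_t(v).
\]
Lemma~\ref{lem:obs} completes the proof. When $m=0$, the argument does not use what is played outside the probes. \qed

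\subsection{Proof of Theorem \ref{thm:upper}}

Put $\eps_k=2^{-k}$ and $K=\lceil\log_2(1/\gamma)\rceil$. Probes add at most $\gamma T$ to the expected loss. It therefore suffices to bound the regret of the proposals by $O(\gamma T\log^3T)$.

\paragraph{Case 1: $\Lip$ and $\Lup$.}
Here $P=p$. Let $\mathcal C_k$ be the nested dyadic partitions of $\mathcal X$ into $2^{kd}$ cubes of side $\eps_k$. A node of depth $k$ is a sequence $(a_0,\dots,a_k)$ of maps $\mathcal X\to\mathcal Y$ such that $a_0\equiv\one$, each $a_j$ is constant on the cubes of $\mathcal C_j$, and
\[
a_{j-1}(x)-a_j(x)\in\eps_j\{0,\dots,4\}^p\qquad\text{for all }x\text{ and }1\le j\le k.
\]
Its parent is $(a_0,\dots,a_{k-1})$, and its anchor in round $t$ is $a_k(x_t)$. Counting the choices gives
\[
\log|V_k|\le p\log5\sum_{j=1}^k2^{jd}\le2pk2^{kd}.
\]

Given $f\in\mathcal F$, set $f_0\equiv\one$. For $k\ge1$, let $f_k=\eps_k\lceil\sup_Cf/\eps_k\rceil$ on each $C\in\mathcal C_k$, coordinatewise. Then $f\le f_k\le f+2\eps_k\one$ for all $k\ge0$, and $f_k\le f_{k-1}$. Hence $f_{k-1}-f_k$ takes values in $\eps_k\{0,\dots,4\}^p$, and $(f_0,\dots,f_K)$ is a leaf. Since raising an action is safe, its total loss exceeds that of $f$ by at most $2\eps_KT\le2\gamma T$.

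Choose
\begin{equation}\label{eq:params}
\delta_k=4\eps_k,\qquad G_k=8\eps_k^{\,d+1-D},\qquad \eta_k=\frac{2^{kd}}{16K\gamma T},
\qquad\text{so that}\qquad \theta_k=\frac{2^{k(D-1)}}{2K\gamma T}.
\end{equation}
A parent's anchor lies above its child's and within distance $4\eps_k$ of it, so $g_t\ge0$. Also $g_t\le8\eps_k=G_k$ for $\Lip$, and $g_t\le3\le G_k$ for $\Lup$. This proves (C1).

The anchors at depth $k$ lie in the grid $\{0,\eps_k,\dots,1\}^p$. Each line in direction $\one$ is a chain. Each such line that meets the grid contains a grid point with a zero coordinate. So (C2) holds with $M_k=p(2^k+1)^{p-1}$.

Take $m=K$ in Regime I, $m=\lfloor\log_2(1/h)\rfloor\le K$ in Regime II, and $m=0$ in Regime III. We claim that
\begin{equation}\label{eq:scales}
2^{k(D+P-3)}\le\gamma^2T\quad(1\le k\le m),\qquad
2^{k(D-2)}\le2^D\gamma^3T\quad(m<k\le K).
\end{equation}
In Regime I the first exponent is nonpositive and $\gamma^2T=1$. In Regime II we have $2^k\le1/h$ for $k\le m$ and $2^k>1/h$ for $k>m$. Both claims then follow from the equalities in \eqref{eq:balance}, since $D+P-3>0>D-2$. In Regime III we have $2^k\le2/\gamma$ and $\gamma^{-(D-2)}=\gamma^3T$.

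Since $p\ge2$, we have $D-1\le D+P-3$. So \eqref{eq:scales} gives $\theta_k\le\gamma/(2K)$ for $k\le m$, which proves (C3).

We can now apply \eqref{eq:tree}. Its first term is at most $32pK^3\gamma T$. Since $\delta_k\theta_k=2\cdot2^{k(D-2)}/(K\gamma T)$, the bounds \eqref{eq:scales} give
\[
\delta_k\theta_kM_k=O(\gamma/K)\quad(k\le m),\qquad \delta_k\theta_k=O(\gamma^2/K)\quad(k>m).
\]
The other two terms are therefore $O(\gamma T\log T)$ and $O(\gamma T)$.

\paragraph{Case 2: $\Ldn$ with $d\ge1$.}
This is Regime III. Use the tree of Case 1 with every map $a_j$ replaced by $\one-a_j$. Anchors now increase along paths and approximate policies from below. Since lowering is safe, (C1) and the approximation bound hold with the parameters \eqref{eq:params}. Take $m=0$, so that (C2) and (C3) are vacuous. The calculation for Regime III in Case 1 applies unchanged.

\paragraph{Case 3: $\Ldn$ with $d=0$.}
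Here $(D,P)=(1,p+1)$ is in Regime II. Thus
\[
\gamma=h^p,\qquad \gamma^2T=h^{-(p-1)},\qquad \gamma^3T=h.
\]
Let $k_0=\lfloor\log_2(1/h)\rfloor<K$. Consider the tree of dyadic cubes of $\mathcal Y$ down to side $\eps_K$, and anchor each cube at its lowest corner.

For each cube $C$ of side $\eps_{k_0}$, run a \emph{local copy} of \alg\ with cutoff $0$ on the subtree below $C$. Cubes of side $\eps_k$ use the parameters with index $k$ in \eqref{eq:params}. Condition (C1) holds because lowering is safe. Let $\tilde y_t^C\in C$ be this copy's proposal. Every $y\in C$ has a leaf anchor below it within distance $\eps_K\le\gamma$. Lemma~\ref{lem:tree} therefore gives, for each $y\in C$,
\begin{equation}\label{eq:local}
\E\sum_t\bigl(\ell_t(\tilde y_t^C)-\ell_t(y)\bigr)
\le O(K^3\gamma T)+\frac{2T}\gamma\sum_{k>k_0}\frac{2\eps_k}{K\gamma T}
=O(K^3\gamma T+h/\gamma^2)=O(K^3\gamma T).
\end{equation}

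A \emph{master copy} runs on a tree of depth one with cutoff $1$. Its root has anchor $\one$. It has one leaf for each $C$, with anchor $\tilde y_t^C$. In each round the local copies propose first, and the master then acts. The master's probe coin serves as the probe coin of every local copy. This coin is independent of all proposals in that round, so \eqref{eq:local} applies.

For the master, take $\delta_1=1$, $G_1=2$ and $\eta_1=1/(4\gamma T)$. Then (C1) holds, and (C3) follows from $\gamma^2T\ge1$. If two cubes differ by a positive integer multiple of $\eps_{k_0}\one$, every point of one lies below every point of the other. Each cube supplies one anchor, so (C2) holds with $M_1=p2^{k_0(p-1)}\le p\gamma^2T$. By Lemma~\ref{lem:tree}, the regret of the master's proposals against any fixed $C$ is at most
\[
4pk_0\gamma T+8T\log\frac1\gamma\cdot\frac{p\gamma^2T}{2\gamma T}=O(\gamma T\log T).
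\]
Adding \eqref{eq:local} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:time}}

We have $2^K\le2\sqrt T$, so the trees in Case 3 have size $T^{O(p)}$. Put $\lambda_k=\sum_{j\ge k}1/\eta_j$. By the chain rule for entropy, the regularizer equals
\[
\sum_k\lambda_k\sum_{v\in V_k}\pi(v)\log\frac{\pi(v)}{\pi(v^-)}.
\]
Hence $\pi_t$ is computed by backward induction. Each node at depth $k-1$ chooses a child from a Gibbs distribution at temperature $\lambda_k$. This settles Case 3.

In Cases 1 and 2, $\hat g_t(v)$ depends only on the depth of $v$ and the pair $(z_t(v^-),z_t(v))$. The cumulative estimate of $(a_0,\dots,a_k)$ therefore has the form $\sum_{C\in\mathcal C_k}L_k(C,a_{k-1}(C),a_k(C))$. The children of a node form a product set over the cubes. By induction from the leaves, the Gibbs distributions factor over cubes, with values
\[
\Lambda_k(C,u)=-\lambda_k\log\sum_{u'}\exp\Bigl(-\frac1{\lambda_k}\Bigl[L_k(C,u,u')+\sum_{C'\in\mathcal C_{k+1},\,C'\subseteq C}\Lambda_{k+1}(C',u')\Bigr]\Bigr).
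\]
Here $\Lambda_{K+1}=0$, and $u'$ ranges over the at most $5^p$ successors of the grid point $u$. Under $\pi_t$, the anchors $(a_k(x_t))_k$ form a Markov chain whose transition probabilities are proportional to these summands. The tables have size $T^{O(d+p)}$. There are at most $5^{pK}=T^{O(p)}$ anchor sequences, so $F_t$, $b_t$, $O_t$ and the law of $\tilde y_t$ can be computed by enumeration. \qed

\section{Proofs for the Regret Lower Bound}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The sites.}
Let $n=\lceil2/h\rceil$ and $\eps=1/(8pn)$, so $\eps=\Theta(h)$. Define
\[
\mathcal Z=\Bigl\{\tfrac12\one+\eps(i_1,\dots,i_p):\ i_1,\dots,i_{p-1}\in\{1,\dots,2n\},\ i_1+\dots+i_p=0\Bigr\}\subseteq[\tfrac14,\tfrac34]^p.
\]
Let $z_1,\dots,z_M$ be the sites with $i_1$ odd. Pair $z_j$ with the site $z_j'=z_j+\eps(e_1-e_p)$, at distance $\eps$. Here $M=(2n)^{p-1}/2\ge n\ge2$, and $M=\Theta(\eps^{-(p-1)})$. Sites lie on a lattice and have equal coordinate sums. Hence, for $z,z'\in\mathcal Z$,
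\begin{equation}\label{eq:anti}
\text{if every coordinate of }z'-z\text{ is less than }\eps,\text{ then }z'=z.
\end{equation}

Put $u(y)=(1/2-\bar y)_+$ and $\mathcal Z(y)=\{z\in\mathcal Z:z\ge y-\eps\one\}$. For $z\in\mathcal Z(y)$, the coordinates of $z-y+\eps\one$ are nonnegative and sum to at most $p(u(y)+\eps)$. A site is determined by its first $p-1$ coordinates. Using $u(y)\le1$ and $p\ge2$, we get
\begin{equation}\label{eq:count}
|\mathcal Z(y)|\le(1+p+pu(y)/\eps)^{p-1}=O(1+Mu(y)).
\end{equation}
If $u(y)\ge\eps/p$, then $Mu(y)\ge1/(8p^2)$, and the bound becomes $O(Mu(y))$.

\paragraph{The random losses.}
Let $\Delta=c_0\gamma$, where $c_0>0$ is a small constant. Since $\gamma\le h$, we can ensure $\Delta\le\eps/(8p)$. Each construction below has parameters $q$ and $\kappa$, and this condition gives $\kappa\le q/2$.

A \emph{bias vector} is some $s\in\{-1,0,1\}^M$. Given $s$, draw independent bits $\xi(z)$ for $z\in\mathcal Z$, with means
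\[
\E\xi(z_j)=q-\kappa s_j,\qquad \E\xi(z_j')=q.
\]
In each construction the mean loss will be
\begin{equation}\label{eq:mean}
\E\ell(y)=\ell^\star+c(y)-\Delta\sum_js_j\psi_j(y).
\end{equation}
Here $\ell^\star$ is a constant, and the excess cost $c\ge0$ vanishes on $\mathcal Z$. The functions $\psi_j$ take values in $[0,1]$ and are nonzero on disjoint sets. Also $\psi_j(z_j)=1$, and $\psi_j$ vanishes at every other site. For each action we specify a \emph{signal} that determines the feedback. We give the learner this signal, which can only help it.

\emph{Lipschitz losses.} Take $q=1/2$, $\kappa=2\Delta/\eps$ and
\[
\ell(y)=\tfrac12+\tfrac12|\bar y-\tfrac12|+\sum_{z\in\mathcal Z}(\xi(z)-\tfrac12)\bigl(\tfrac\eps2-\|y-z\|\bigr)_+.
\]
The summands are $\frac12$-Lipschitz and are nonzero on disjoint open balls. Their sum is therefore $\frac12$-Lipschitz along every segment. So $\ell\in\Lip$, with values in $[0,1]$. Equation \eqref{eq:mean} holds with $c(y)=\frac12|\bar y-\frac12|\ge u(y)/2$ and $\psi_j(y)=(1-2\|y-z_j\|/\eps)_+$. The signal at $y$ is $(\xi(z))_{z\in\mathcal Z(y)}$.

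\emph{Raising is safe.} Take $q=\eps/p$ and $\kappa=2\Delta$. Let $W_0=\bigcup_z\{y\in\mathcal Y:y\ge z\}$ and $B_z=z+[0,\eps)^p$. By \eqref{eq:anti}, the only site below a point of $B_z$ is $z$. So the boxes are disjoint, and any point of $W_0$ below a point of $B_z$ lies in $B_z$. It follows that
\[
W=W_0\setminus\bigcup_{z:\,\xi(z)=1}B_z
\]
is upward closed. Use the loss \eqref{eq:offer}. For $s=0$ its mean is as follows.
\begin{itemize}
\item On a box it is $\bar y+q(1-\bar y)\ge(1+q)/2$, with equality at the site.
\item On the rest of $W_0$ it is $\bar y\ge1/2+q$.
\item Outside $W_0$ it is $1$.
\end{itemize}
Thus \eqref{eq:mean} holds with $\ell^\star=(1+q)/2$ and $\psi_j(y)=2(1-\bar y)\I\{y\in B_{z_j}\}$. If $u(y)>0$, then $y\notin W_0$ and $c(y)=(1-q)/2$. So $c(y)\ge u(y)/2$ everywhere. The signal is again $(\xi(z))_{z\in\mathcal Z(y)}$.

\emph{Lowering is safe.} Take $q=\eps/p$ and $\kappa=4\Delta$. Let $W_0=\bigcup_z\{y\in\mathcal Y:y\le z\}$ and $B_z=z-[0,\eps)^p$. By \eqref{eq:anti}, the boxes are disjoint, and any point of $W_0$ above a point of $B_z$ lies in $B_z$. Draw an independent fair bit $\zeta$. Let $W=W_0\setminus\bigcup_{z:\,\xi(z)=1}B_z$ if $\zeta=1$, and $W=\emptyset$ otherwise. This set is downward closed. Use the loss \eqref{eq:tariff}. Then \eqref{eq:mean} holds with $\ell^\star=1-(1-q)/4$ and $\psi_j(y)=2\bar y\,\I\{y\in B_{z_j}\}$. There are three kinds of actions.
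\begin{itemize}
\item If $y\in B_z$, then $c(y)=(1-q)u(y)/2$. The signal is the single \emph{masked bit} $\zeta(1-\xi(z))$.
\item If $y\in W_0$ is in no box, then $u(y)\ge q$ and $c(y)=u(y)/2-q/4\ge u(y)/4$. The signal is $\zeta$ together with $(\xi(z))_{z\in\mathcal Z(y)}$.
\item If $y\notin W_0$, then $c(y)=(1-q)/4$. The signal is empty, since the loss equals $1$ above $y$.
\end{itemize}

\paragraph{Information in a signal.}
In all three constructions, the coordinates of the signal are independent given $s$. The law of each coordinate depends on at most one $s_j$, and each $s_j$ affects at most one coordinate. That coordinate is a bit with mean $\alpha+\lambda s_j$ for some $\alpha$ and $\lambda$. Define $w_j(y)=4\kappa^2/q$ if it is $\xi(z_j)$, and $w_j(y)=4\kappa^2$ if it is the masked bit. If there is no such coordinate, put $w_j(y)=0$. In the first two cases,
\begin{equation}\label{eq:bit}
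\frac{\lambda^2}{\nu(1-\nu)}\le w_j(y)\qquad\text{whenever }|\nu-\alpha|\le|\lambda|.
\end{equation}
Indeed, for $\xi(z_j)$ we have $|\lambda|=\kappa$ and $\nu\in[q/2,3q/2]$, so $\nu(1-\nu)\ge q/4$. For the masked bit, $|\lambda|=\kappa/2$ and $\nu\in[1/4,1/2]$.

By \eqref{eq:count} and the lower bounds on $c$, the sum $\sum_jw_j(y)$ in the three constructions is at most a constant times, respectively,
\[
\frac{\Delta^2}{\eps^2}(1+Mc(y)),\qquad \frac{\Delta^2}\eps(1+Mc(y)),\qquad \frac{\Delta^2}\eps(\eps+Mc(y)).
\]
In terms of the effective dimensions, all three bounds say that
\[
\frac1M\sum_jw_j(y)=O\Bigl(\Delta^2\eps^{D-d-2}\bigl(\eps^{P-1}+c(y)\bigr)\Bigr).
\]
Let $\tau=\lfloor T\eps^d\rfloor$. In every regime $T\eps^d\to\infty$, so $\tau\ge T\eps^d/2\ge1$. By \eqref{eq:balance},
\[
\Delta^2\tau\eps^{D-d+P-3}=O(c_0^2),\qquad \Delta^3\tau\eps^{D-d-2}=O(c_0^3).
\]
For sufficiently small $c_0$, every sequence of $\tau$ actions therefore satisfies
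\begin{equation}\label{eq:info}
\frac1M\sum_{j=1}^M\sum_{t=1}^\tau w_j(y_t)\le\frac1{512}\Bigl(1+\frac1{\Delta\tau}\sum_{t=1}^\tau c(y_t)\Bigr).
\end{equation}

\paragraph{The case $d=0$.}
Here $\tau=T$. In environment $0$, draw i.i.d.\ losses with $s=0$. In environment $j\ge1$, use $s_j=1$ and all other entries zero. Write $\mathbb P_j$ and $\E_j$ for the law of the interaction and its expectation.

The regret in environment $0$ is $H=\E_0\sum_tc(y_t)$. If $H>\Delta T$ we are done, so assume $H\le\Delta T$. Bernoulli laws satisfy $\mathrm{kl}(\alpha,\nu)\le(\alpha-\nu)^2/(\nu(1-\nu))$. The chain rule, \eqref{eq:bit} and \eqref{eq:info} give
\[
\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac1M\sum_j\E_0\sum_tw_j(y_t)\le\frac1{256}.
\]
By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. Put $N_j=\sum_t\psi_j(y_t)$, so that $\sum_jN_j\le T$. Then
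\[
\frac1M\sum_j\E_jN_j\le\frac TM+\frac T4\le\frac{3T}4.
\]
By \eqref{eq:mean}, the regret in environment $j$ against $z_j$ is at least $\Delta(T-\E_jN_j)$. Its average over $j$ is at least $\Delta T/4=\Omega(T^\beta)$.

\paragraph{The case $d\ge1$.}
Present each of the $\eps^{-d}$ contexts in $\{\eps,2\eps,\dots,1\}^d$ for one block of $\tau$ consecutive rounds. Use the constant loss $1$ in any remaining rounds. For each block, draw fresh independent uniform signs $\sigma_1,\dots,\sigma_M$.

Fix a block and number its rounds $1,\dots,\tau$. Let $\mathcal G_t$ be generated by the learner's random seed, the earlier blocks, and the first $t$ signals of this block. Let $\mu_{j,t}=\E[\sigma_j\mid\mathcal G_t]$. In round $t$ the adversary draws the loss with bias vector
\[
s_{j,t}=\sigma_j\,\I\{|\mu_{j,t-1}|\le1/8\}.
\]
Both this indicator and $y_t$ are $\mathcal G_{t-1}$-measurable. The likelihood of each signal therefore factors over $j$, and the signs remain independent given $\mathcal G_t$. Bayes' rule expresses $\mu_{j,t}$ as a function of the actions and signals in the block, so the adversary can compute it. Once $|\mu_{j,t}|>1/8$, later signals do not depend on $\sigma_j$, and $\mu_{j,t}$ stays fixed.

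We first bound the movement of the martingale $\mu_{j,t}$. Condition on $\mathcal G_{t-1}$, and suppose the signal has a coordinate $X$ with mean $\alpha+\lambda\sigma_j$. Since $X$ is binary, $\mu_{j,t}$ is an affine function of $X$. Its conditional variance is
\[
\frac{\mathrm{Cov}(\sigma_j,X)^2}{\mathrm{Var}(X)}\le\frac{\lambda^2}{\mathrm{Var}(X)}\le w_j(y_t),
\]
by \eqref{eq:bit}. If there is no such coordinate, the martingale does not move. As $\mu_{j,0}=0$, we obtain $\E\mu_{j,\tau}^2\le\E\sum_tw_j(y_t)$. Put $H=\E\sum_{t\le\tau}c(y_t)$. Chebyshev's inequality and \eqref{eq:info} give
\begin{equation}\label{eq:retire}
\frac1M\sum_j\Pr(|\mu_{j,\tau}|>1/8)\le\frac18\Bigl(1+\frac H{\Delta\tau}\Bigr).
\end{equation}

Since $|\E[s_{j,t}\mid\mathcal G_{t-1}]|\le1/8$ and $\sum_j\psi_j\le1$, the learner's expected loss in the block is at least
\[
\tau\ell^\star+H-\Delta\tau/8.
\]
Let comparator $j$ play $z_j$ in this block if $\sigma_j=1$, and $z_j'$ otherwise. By \eqref{eq:mean}, its expected loss is at most
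\[
\tau\ell^\star-\Delta\tau\Bigl(\frac12-\Pr(|\mu_{j,\tau}|>1/8)\Bigr).
\]
By \eqref{eq:retire}, the regret in the block, averaged over $j$, is at least
\[
H-\frac{\Delta\tau}8+\frac{\Delta\tau}2-\frac{\Delta\tau+H}8\ge\frac{\Delta\tau}4.
\]

Use the same $j$ in all blocks. The comparator then takes two values at distance $\eps$, on contexts at distance at least $\eps$ from each other. It extends to a member of $\mathcal F$ by extending each coordinate to a $1$-Lipschitz function and clipping to $[0,1]$. Summing over blocks, the regret averaged over $j$ and all signs is at least $\eps^{-d}\Delta\tau/4\ge\Delta T/8$.

Some fixed choice of $j$ and the signs attains this average. With the signs fixed, the adversary still computes $\mu_{j,t}$ by the same formula, and the comparator is a fixed policy. Hence $R_T\ge\Delta T/8=\Omega(T^\beta)$. \qed

\subsection{Proof of Corollary \ref{cor:finite}}

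For the upper bound, let $T'=T/\log N$. If $T'$ is bounded by a constant, the claim follows from $R_T\le T$. Otherwise use a tree consisting of one path for each policy $f$, joined at a root with anchor $\one$. The anchor at depth $k$ on the path of $f$ is $\eps_k\lceil f(x_t)/\eps_k\rceil$. Choose $\gamma$, $K$, $m$ and the parameters \eqref{eq:params} as in Case 1 of Theorem~\ref{thm:upper}, for $d=0$ and horizon $T'$. Conditions (C1)--(C3) and the bounds \eqref{eq:scales} hold as before, with $T'$ in place of $T$.

The first term of \eqref{eq:tree} is at most $16K^2\gamma T'\log N=16K^2\gamma T$. The other terms, the probes and the rounding contribute $O(\gamma T\log T)$. Finally, $\gamma T=T^{\beta_0}(\log N)^{1-\beta_0}$.

For the lower bound, take $L=\lfloor\log N/(p\log T)\rfloor\ge1$ contexts. Present each for $T_0=\lfloor T/L\rfloor\ge\log T$ consecutive rounds. Construct $\mathcal Z$ for $d=0$ and horizon $T_0$. Since $|\mathcal Z|\le T^p$, there are at most $N$ maps from the contexts to $\mathcal Z$, and we take these as the policies.

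Independently for each context, choose environment $0$ with probability $1/2$, and otherwise a uniform environment $j\ge1$. In every environment some site minimizes the mean loss, so the regret against it is nonnegative. The proof for $d=0$ shows that either the regret in environment $0$ or the average regret over $j\ge1$ is $\Omega(T_0^{\beta_0})$. Earlier blocks are independent of the current environment and act only as extra randomness for the learner. Each block therefore contributes $\Omega(T_0^{\beta_0})$ on average. Some fixed choice of environments gives an oblivious adversary with regret $\Omega(LT_0^{\beta_0})=\Omega(T^{\beta_0}L^{1-\beta_0})$. \qed

\end{document}
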